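\documentclass[11pt]{article}
\usepackage{times,amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1.1in]{geometry}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\was}{\mathcal{W}}
\newcommand{\swp}{\mathfrak{S}}
\newcommand{\hil}{\mathfrak{H}}
\newcommand{\eps}{\varepsilon}

\title{Approximate Bayesian computation with the swapping distance:\\ a sharp logarithmic bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Approximate Bayesian computation (ABC) with the Wasserstein distance $\was_p$ solves an assignment problem for every simulated data set. \citet{bernton} proposed a cheaper substitute, the swapping distance, which matches the data along the Hilbert curve and then exchanges partners until no exchange lowers the cost. They proved posterior concentration for well-specified models and left the misspecified case open. We determine the worst-case effect of misspecification. For the Euclidean cost on a ball of unit diameter, in any dimension, an assignment that no exchange improves costs at most $7/\log(1/\was_1)$. Under the assumptions of Bernton et al.\ and with a suitable threshold, the ABC posterior therefore concentrates within distance $O(1/\log(1/\eps_\star))$ of the data-generating distribution, where $\eps_\star$ is the distance from that distribution to the model. Planar examples show that no choice of threshold improves this order, and that for each $p>1$ there is no bound that vanishes with $\eps_\star$. In contrast, if the cost is the $q$-th power of any metric and $q\le1/2$, every such assignment is within a factor $100$ of optimal. For $0.55\le q\le 1$ no constant factor holds, even in the plane.
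\end{abstract}

\section{Introduction}

Many statistical models can be simulated although their likelihoods cannot be computed. ABC handles such models by keeping the parameters whose synthetic data resemble the observations. \citet{bernton} measure resemblance by the Wasserstein distance between empirical distributions. The resulting posterior tolerates misspecification: with a suitable threshold, it concentrates on the members of the model closest to the data-generating distribution in that distance.

Since exact computation is expensive for multivariate data, the same article introduces two substitutes. The Hilbert distance sorts both samples along a space-filling curve and matches them by rank. The swapping distance improves this matching by pairwise exchanges, following \citet{puccetti}. In a bivariate experiment with $p=1$, both gave nearly the same posterior as the exact distance in a fraction of the time. The theory for the swapping distance uses only the fact that it lies between the Wasserstein and Hilbert distances. It covers well-specified models, and Section 2.3.3 of that article leaves weaker assumptions open.

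We ask what the exchanges themselves guarantee. Let $\eps_\star$ be the Wasserstein distance from the data-generating distribution to the model. For bounded Euclidean data and small $\eps_\star$, the worst-case limiting radius of the ABC posterior based on the swapping distance has the following order. In each column, both the radius and $\eps_\star$ refer to the Wasserstein distance for the stated cost.
\begin{center}
\begin{tabular}{l|ccc}
cost & $|y-z|^q,\ q\le 1/2$ & $|y-z|$ & $|y-z|^p,\ p>1$\\ \hline
radius & $\eps_\star$ & $1/\log(1/\eps_\star)$ & $1$
\end{tabular}
\end{center}
The middle column is our main result, and concerns the default cost of \citet{bernton}. The upper bounds come from deterministic inequalities that do not depend on the sample size, the dimension or the initial matching. The lower bounds in the last two columns use i.i.d.\ data in the plane. They hold for the algorithm started from the Hilbert matching, and for all thresholds at once.

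\subsection{Set-up and notation}

The observations $y_{1:n}$ lie in a metric space $(\mathcal Y,\rho)$ and have empirical distribution $\hat\mu_n$. Given a parameter $\theta$ with prior $\pi$, synthetic data $z_{1:n}$ have law $\mu_\theta^{(n)}$ and empirical distribution $\hat\mu_{\theta,n}$. The limits of these empirical distributions are $\mu_\star$ and $\mu_\theta$. We write $|\cdot|$ for the Euclidean norm and $\was_p$ for the $p$-Wasserstein distance with ground distance $\rho$, and we set $\eps_\star=\inf_\theta\was_p(\mu_\star,\mu_\theta)$.

An assignment is a permutation $\sigma$ of $\{1,\dots,n\}$, and its cost is
\[
C_p(\sigma)=\Big(\frac1n\sum_{i=1}^n\rho(y_i,z_{\sigma(i)})^p\Big)^{1/p}.
\]
The least cost is $\was_p(y_{1:n},z_{1:n})$. We call $\sigma$ \emph{swap-optimal} if, for all $i,j$,
\begin{equation}\label{eq:swap}
\rho(y_i,z_{\sigma(i)})^p+\rho(y_j,z_{\sigma(j)})^p\le\rho(y_i,z_{\sigma(j)})^p+\rho(y_j,z_{\sigma(i)})^p .
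\end{equation}

\subsection{Hilbert and swapping distances}

A right inverse of the Hilbert curve $H:[0,1]\to[0,1]^{d_y}$ orders the points of the unit cube. Other observation spaces are first mapped into the cube; in our examples for these distances, $\mathcal Y=(0,1)^{d_y}$ and this map is the identity. The Hilbert distance $\hil_p$ is the cost of the assignment that pairs points of equal rank.

Starting from this assignment, the swapping algorithm sweeps repeatedly over the pairs $i<j$ and exchanges $\sigma(i)$ and $\sigma(j)$ whenever \eqref{eq:swap} fails. It stops at a swap-optimal assignment, whose cost is the swapping distance $\swp_p$. Thus $\was_p\le\swp_p\le\hil_p$. Our results do not depend on the order in which pairs are examined. The swapping ABC posterior with threshold $\eps$ is
\[
\pi^\eps_{y_{1:n}}(d\theta)\propto L_\theta(\eps)\,\pi(d\theta),\qquad L_\theta(\eps)=\mu_\theta^{(n)}\big(\swp_p(y_{1:n},z_{1:n})\le\eps\big).
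\]
It is defined whenever the acceptance probability $\int L_\theta(\eps)\pi(d\theta)$ is positive.

\subsection{Related works and plan}

\citet{frazier} study misspecification in summary-based ABC. \citet{legramanti} obtain concentration bounds for integral probability semimetrics, which include the exact distance $\was_1$ but not its approximation by swaps. \citet{li} bound the convergence rate of the empirical Hilbert distance, and \citet{nadjahi} observe numerically that both substitutes deteriorate as the dimension grows.

Condition \eqref{eq:swap} is the two-point case of cyclical monotonicity, surveyed by \citet{depascale}. It is well known not to imply optimality, rotations being the classical example for the quadratic cost. \citet{jiang} give sufficient conditions under which it does. We know of no earlier bound on the cost of a general swap-optimal assignment in terms of the optimal cost.

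Two ingredients of our proofs have precedents. The comparison of directions in \eqref{eq:angle} is a discrete relative of the regularity of transport rays in Monge's problem \citep{cfm}. Induction along alternating cycles and Cantor-type examples were used by \citet{reingold} for greedy matching. That different algorithm is also known to benefit from concave costs: for $q<1/2$, \citet{ottolini} bound its mean $\rho^q$-cost by a constant times $\was_1^q$.

Section \ref{sec:cost} gives the deterministic bounds, and Section \ref{sec:abc} gives their consequences for ABC and the matching examples. All proofs are in the appendix.

\section{Cost of swap-optimal assignments}\label{sec:cost}

Let both data sets consist of the four corners of a square, and assign each corner to the next. This assignment has positive cost although the Wasserstein distance is zero. It is swap-optimal for the Euclidean distance with $p=2$, and also for the $\ell_1$ distance with $p=1$ if the square is axis-parallel. Any guarantee must therefore use specific features of the cost.

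\subsection{Euclidean ground distance}

\begin{proposition}\label{prop:log}
Let $p=1$, let $\rho$ be the Euclidean distance in any dimension, and suppose that $y_{1:n}$ and $z_{1:n}$ lie in a ball of diameter $D$. If $\was_1(y_{1:n},z_{1:n})\le w$ with $0<w<D$, then every swap-optimal assignment $\sigma$ satisfies
\[
C_1(\sigma)\le\frac{7D}{\log(D/w)} .
\]
\end{proposition}

The logarithm arises as follows. Together, $\sigma$ and an optimal assignment form closed loops. By \eqref{eq:swap}, two long segments of $\sigma$ that follow each other closely on a loop are nearly parallel. A loop must turn, and to do so it needs segments at many scales between $w$ and $D$. There are about $\log(D/w)$ such scales, so only a small fraction of the segments can be long. Section \ref{sec:lower} shows that the order of the bound is attained.

\subsection{Concave ground distances}

If $\rho_0$ is a metric and $0<q\le1$, then $\rho_0^q$ is also a metric, and it can serve as the ground distance.

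\begin{proposition}\label{prop:concave}
Let $p=1$ and $\rho=\rho_0^q$.
\begin{enumerate}
\item If $0<q\le1/2$, then for every metric $\rho_0$ and all data sets, every swap-optimal assignment satisfies $C_1(\sigma)\le100\,\was_1(y_{1:n},z_{1:n})$. If $q\le1/4$, the constant can be replaced by $3$.
\item If $0.55\le q\le1$ and $\rho_0$ is the Euclidean distance in the plane, then $C_1(\sigma)/\was_1(y_{1:n},z_{1:n})$ is unbounded over data sets and swap-optimal assignments.
\end{enumerate}
\end{proposition}

For the square-root cost, then, checking cycles of length two certifies optimality up to a universal factor, and the exponent $1/2$ is close to the largest for which this is true.

\section{Theoretical properties of swapping ABC}\label{sec:abc}

\subsection{Concentration under misspecification}

We take $p=1$ in this subsection. The data need not be independent.

\begin{assumption}\label{as:main}
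There is a sequence $\eps_n\to0$ such that $\mathbb P(\was_1(\hat\mu_n,\mu_\star)>\eps_n)\to0$, the sets $B_n=\{\theta:\was_1(\mu_\star,\mu_\theta)\le\eps_\star+\eps_n\}$ have positive prior mass, and
\[
a_n:=\int\mu_\theta^{(n)}\big(\was_1(\hat\mu_{\theta,n},\mu_\theta)>\eps_n\big)\,\pi(d\theta)=o(\pi(B_n)).
\]
\end{assumption}

Assumptions 3.1--3.3 of \citet{bernton} imply this one, on letting $\eps_n$ decrease slowly enough.

\begin{corollary}\label{cor:abc}
Suppose that Assumption \ref{as:main} holds, in one of the following settings.
\begin{enumerate}
\item The distance $\rho$ is Euclidean and $\mathcal Y$ lies in a ball of diameter $D$. Set $\omega(w)=\min\{D,7D/\log(D/w)\}$ for $0<w<D$, with $\omega(0)=0$ and $\omega(w)=D$ for $w\ge D$.
\item The distance is $\rho=\rho_0^q$ for a metric $\rho_0$ and $0<q\le1/2$. Set $\omega(w)=100w$.
\end{enumerate}
Then, with threshold $t_n=\omega(\eps_\star+3\eps_n)$, the swapping ABC posterior satisfies
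\[
\pi^{t_n}_{y_{1:n}}\big(\{\theta:\was_1(\mu_\star,\mu_\theta)>t_n+2\eps_n\}\big)\to0\quad\text{in probability.}
\]
This remains true for any initialization of the swapping algorithm.
\end{corollary}

The limiting radius is $\omega(\eps_\star)$, compared with $\eps_\star$ for the exact distance. As in the result for the exact distance, the threshold depends on $\eps_\star$.

\subsection{A lower bound for all thresholds}\label{sec:lower}

One might hope that the Hilbert initialization avoids poor local optima, that sampling noise destroys them, or that a different threshold compensates for them. The next result excludes all three possibilities.

\begin{proposition}\label{prop:lower}
Let $\mathcal Y=(0,1)^2$ with the Euclidean distance, and fix $p\ge1$. There is $c_p>0$ such that, for every small enough $\delta>0$, there exist distributions $\mu_\star,\mu_0,\mu_1$ with smooth densities and a number $\bar\eps>0$ with the following properties. First,
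\[
\eps_\star=\was_p(\mu_\star,\mu_0)\le\delta,\qquad
\was_p(\mu_\star,\mu_1)\ge\begin{cases}c_1/\log(1/\delta)&\text{if }p=1,\\ c_p&\text{if }p>1.\end{cases}
\]
Second, let the observations be i.i.d.\ from $\mu_\star$, let the synthetic data be i.i.d.\ from $\mu_\theta$ for $\theta\in\{0,1\}$, and let $\pi$ give positive mass to both parameters. Then, almost surely,
\[
\limsup_{n\to\infty}\ \sup_{\eps}\ \pi^\eps_{y_{1:n}}(\{0\})\le\pi(\{0\}),\qquad
\lim_{n\to\infty}\ \sup_{\eps\le\bar\eps}\ \pi^\eps_{y_{1:n}}(\{0\})=0,
\]
and the acceptance probability at threshold $\bar\eps$ tends to $\pi(\{1\})$. The suprema are over the thresholds for which the posterior is defined.
\end{proposition}

Thus no threshold, even a data-dependent one, gives the best parameter more than its prior mass in the limit. With a uniform prior, any thresholds with acceptance probability at most $49\%$ make the posterior concentrate on $\theta=1$. ABC with the exact distance and a threshold slightly above $\eps_\star$ concentrates on $\theta=0$.

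The example places small clusters around an octagon, with spacings that shrink geometrically toward its vertices. The Hilbert order runs once around the octagon. The distributions $\mu_\star$ and $\mu_0$ nearly coincide, but one cluster comes first in the order under $\mu_\star$ and last under $\mu_0$. Matching by rank then moves mass around the whole octagon, and no swap can undo this.

The proof also produces data sets with $\was_1\le2\delta$ and $\swp_1\ge c/\log(1/\delta)$ for a universal $c>0$. Proposition \ref{prop:log} is therefore sharp up to its constant, even for the assignment that the algorithm returns.

\subsection{Samples from a common distribution}

In well-specified models, the existing analysis bounds $\swp_p$ by $\hil_p$. For two independent samples from one distribution on the cube and $p\le d_y$, the Hilbert distance has expectation $O(n^{-1/(2d_y)})$ \citep{li}. For $2\le p\le d_y$, the swaps do not improve this worst-case rate.

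\begin{proposition}\label{prop:grid}
Let $d_y\ge2$ and $p\ge2$, let $\rho$ be Euclidean, and use any Hilbert curve along which consecutive dyadic cubes of the same level share a face. There is $c>0$ such that, for every large $n$, some distribution on $(0,1)^{d_y}$ has the following property. With probability at least $1/2$, two independent i.i.d.\ samples of size $n$ from it satisfy $\swp_p=\hil_p\ge c\,n^{-1/(2d_y)}$.
\end{proposition}

Concave costs behave differently here too. Take $p=1$ and $\rho(y,z)=|y-z|^q$, with $q\le1/2$ and $d_y\ge2$. Proposition \ref{prop:concave} and Theorem 1 of \citet{fournier} give $\mathbb E\,\swp_1\le100\,\mathbb E\,\was_1=O(n^{-q/d_y})$ for every distribution on the cube. The bound through the Hilbert distance is only $O(n^{-q/(2d_y)})$.

\section{Discussion}

For the swapping distance, the choice of cost decides whether a slightly misspecified model is guaranteed a good fit. Among Euclidean costs with $p\ge1$, only $p=1$ has such a guarantee, and it is logarithmic. Taking the square root of the ground distance restores a linear guarantee at the same cost per sweep, although it also changes the distance in which the fit is measured.

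These are worst-case statements, and they do not contradict good performance in particular models. Proposition \ref{prop:lower} concerns the fixed planar Hilbert curve. We have not extended it to implementations that adapt the curve to each sample, to which the upper bounds do apply. We have also not located the critical exponent of Proposition \ref{prop:concave} within $[0.5,0.55]$, or bounded the number of sweeps.

\appendix
\section{Proofs}

\subsection{The logarithmic upper bound}

\begin{proof}[Proof of Proposition \ref{prop:log}]
Center the ball at the origin and relabel the $z_i$ so that $\sigma$ is the identity. Choose a permutation $\tau$ for which the numbers $r_i=|z_i-y_{\tau(i)}|$ have mean at most $w$. Write $z_i-y_i=\ell_ie_i$ with $\ell_i\ge0$ and $|e_i|=1$.

Fix $s>0$ and let $I=\{i:\ell_i\ge s\}$. For $i,j\in I$, put $g=|z_i-y_j|$. Since $z_j-y_i=\ell_ie_i+\ell_je_j+(y_j-z_i)$, condition \eqref{eq:swap} gives $\ell_i+\ell_j\le|\ell_ie_i+\ell_je_j|+2g$. Hence
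\[
\ell_i\ell_j|e_i-e_j|^2=(\ell_i+\ell_j)^2-|\ell_ie_i+\ell_je_j|^2\le4g(\ell_i+\ell_j),
\]
and therefore
\begin{equation}\label{eq:angle}
|e_i-e_j|^2\le 8|z_i-y_j|/s .
\end{equation}

For $i\in I$, let $i^+$ be the first of $\tau(i),\tau^2(i),\dots$ that belongs to $I$, and put $g_i=|z_i-y_{i^+}|$. The map $i\mapsto i^+$ permutes $I$. Using \eqref{eq:angle} and $|y_{i^+}|\le D/2$, we get
\[
\sum_{i\in I}\ell_i=\sum_{i\in I}\langle e_i,z_i-y_{i^+}\rangle+\sum_{i\in I}\langle e_i-e_{i^+},y_{i^+}\rangle\le\sum_{i\in I}\Psi_s(g_i),
\]
where $\Psi_s(g)=g+D\sqrt{2g/s}$.

By the triangle inequality, $g_i\le r_i+\sum_j(\ell_j+r_j)$, where $j$ runs over the indices skipped between $i$ and $i^+$. Each $j\notin I$ is skipped at most once. The function $\Psi_s$ is increasing, concave and subadditive. Adding the terms $\ell_i<s$ and applying Jensen's inequality to the $r_i$ gives
\[
C_1(\sigma)\le\Psi_s(w)+\frac1n\sum_{i=1}^n\big(\ell_i+\Psi_s(\ell_i)\big)\mathbf 1(\ell_i<s).
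\]

This holds for every $s$, so we may integrate against $ds/s$ over $[w,D]$. For $0<x\le D$,
\[
\int_x^Dx\,\frac{ds}s=x\log\frac Dx\le\frac De,\qquad\int_x^D\sqrt{\frac xs}\,\frac{ds}s\le2 .
\]
It follows that $C_1(\sigma)\log(D/w)\le(3/e+4\sqrt2)D<7D$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:abc}]
By Propositions \ref{prop:log} and \ref{prop:concave}, $\was_1\le\swp_1\le\omega(\was_1)$, and $\omega$ is nondecreasing. Work on the event $\was_1(\hat\mu_n,\mu_\star)\le\eps_n$, and consider a simulation with $\was_1(\hat\mu_{\theta,n},\mu_\theta)\le\eps_n$. By the triangle inequality, it is accepted if $\theta\in B_n$ and rejected if $\was_1(\mu_\star,\mu_\theta)>t_n+2\eps_n$. For large $n$, the posterior mass of the latter set is thus at most $a_n/(\pi(B_n)-a_n)$, which tends to zero.
\end{proof}

\subsection{The planar example}

We first construct a configuration that no swap improves, and then show that the Hilbert order produces it.

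Let $O$ be the boundary of the octagon with vertices, in clockwise order,
\[
(\tfrac78,0),\ (\tfrac18,0),\ (0,\tfrac18),\ (0,\tfrac78),\ (\tfrac18,1),\ (\tfrac78,1),\ (1,\tfrac78),\ (1,\tfrac18).
\]
It has four long sides of length $3/4$ and four short sides of length $a=\sqrt2/8$. We use two elementary facts.
\begin{itemize}
\item[(G1)] Points on distinct, non-adjacent sides are at distance at least $a$. Points on distinct short sides are at distance at least $3/4$.
\item[(G2)] Points on adjacent sides, at distances $s$ and $t$ from the common vertex, are at distance $(s^2+t^2+\sqrt2st)^{1/2}$. This is at least $s+t/\sqrt2$ and at least $t$.
\end{itemize}

Fix an integer $k\ge1$ and put $t_0=2^{-k}/8$. On each long side, mark the points whose distance from an end is a multiple of $1/8$ or equals $2^{-j}/8$ with $1\le j\le k$. There are $N=4(2k+7)$ marks in total. Fix $0<b\le t_0/4$. To each mark attach a segment of its long side of length $b$, called a \emph{link}. The link starts at the mark if the mark is a vertex, and is centered at the mark otherwise.

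The links cut $O$ into $N$ straight segments, called \emph{steps}. Four steps are the short sides. The others have lengths between $m_0=t_0-3b/2$ and $1/8$. Label the steps $[u_i,v_i]$ clockwise, starting from $u_1=(7/8-b,0)$, so that $v_N=(7/8,0)$. Call the pairs $(u_i,v_i)$ for $i\le N$ and $(u_{i+1},v_i)$ for $i<N$ \emph{admissible}. They correspond to the steps and to all links except $[v_N,u_1]$.

\begin{lemma}\label{lem:stable}
Suppose that $p=1$ and $b=t_0/4$. Alternatively, suppose that $p>1$, that $t_0^{p-1}<pa^{p-1}/\sqrt2$, and that $b$ is small enough given $p$ and $k$. If $(u,v)$ and $(u',v')$ are admissible, with $u\ne u'$ and $v\ne v'$, then
\[
|u-v|^p+|u'-v'|^p<|u-v'|^p+|u'-v|^p .
\]
\end{lemma}

\begin{proof}
The two pairs correspond to disjoint segments. Call the lengths on the left old and those on the right new. For $p>1$ it suffices, by continuity, to check strict inequality in the limit $b\to0$ for each of the finitely many choices of indices.

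\emph{Two steps on distinct, non-adjacent sides.} By (G1), the new lengths are at least $a$, and the old ones are at most $a$. Either an old length is at most $1/8<a$, or both new lengths are at least $3/4$.

\emph{Two steps on the same side.} If they have lengths $t,t'$ and are separated by $g\ge b$, the new lengths are $g$ and $t+g+t'$. The inequality is strict for $p=1$ because $g>0$. It is strict for $p>1$ even when $g=0$.

\emph{Two steps on adjacent sides.} One is a short side, and the other occupies the distances $[s,s+t]$ from the common vertex. By (G2), the new lengths are $s$ and at least $a+(s+t)/\sqrt2$. This settles the case $t\le s$. By the choice of marks, the only other case is the step nearest to the vertex. For $p=1$ it has $s=b$ and $t=5b/2$, so that $s+(s+t)/\sqrt2>t$. For $p>1$ it has $s=0$ and $t=t_0$ in the limit, and
\[
(a+t_0/\sqrt2)^p\ge a^p+pa^{p-1}t_0/\sqrt2>a^p+t_0^p .
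\]

\emph{A link $(u',v')$ and another segment $(u,v)$.} Each arc of $O$ joining the two segments contains a whole step. By (G1) and (G2), the segments are at distance at least $m_0>b$. This settles the case of two links.

If $(u,v)$ is a step, then $\max\{|u'-u|,|u'-v|\}\ge|u-v|$. This is clear when both segments are on the same side, and follows from (G2) or (G1) otherwise. The smaller of these two distances is at least $m_0$, and $|u-v'|\ge|u-u'|-b$. For $p=1$, the new lengths therefore sum to at least $|u-v|+m_0-b=|u-v|+3b/2$, and the old ones to $|u-v|+b$. For $p>1$, the right side exceeds the left by at least $t_0^p$ in the limit.
\end{proof}

The planar Hilbert curve satisfies $H((j+t)/4)=T_j(H(t))$ for $t\in[0,1]$ and $j=0,1,2,3$ \citep{sagan}, where
\begin{align*}
T_0(x)&=\tfrac12(x_2,x_1),&T_1(x)&=\tfrac12(x_1,1+x_2),\\
T_2(x)&=\tfrac12(1+x_1,1+x_2),&T_3(x)&=\tfrac12(2-x_2,1-x_1).
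\end{align*}
It visits the level-$m$ squares $T_{j_1}\cdots T_{j_m}([0,1]^2)$ in lexicographic order. Interior points of distinct level-$m$ squares are ordered as those squares, whichever right inverse of $H$ is used.

\begin{lemma}\label{lem:order}
For every $r>0$ there are open discs $U_i,V_i\subset(0,1)^2$, contained in the balls of radius $r$ around $T_1u_i$ and $T_1v_i$ respectively, such that $U_1,\dots,U_N$ are disjoint and increasing in the Hilbert order, and so are $V_1,\dots,V_N$.
\end{lemma}

\begin{proof}
The level-$m$ squares along the sides of the unit square are visited upward on the left side, rightward on the top, downward on the right side, and rightward on the bottom. This follows by induction on $m$, because with these orientations the four sides are the concatenations
\[
T_0(\text{bottom})\,T_1(\text{left}),\quad T_1(\text{top})\,T_2(\text{top}),\quad T_2(\text{right})\,T_3(\text{bottom}),\quad T_0(\text{left})\,T_3(\text{right}).
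\]
In particular, the squares along the left, top and right sides are visited clockwise.

Take $m$ large. To each point $x$ among the $u_i$ and $v_i$ we assign a level-$(m+1)$ square containing $T_1x$.
\begin{itemize}
\item If $x=(x_1,0)\ne v_N$, then $T_1x=T_0(1,x_1)$. Assign $T_0Q$, where $Q$ is a level-$m$ square containing $(1,x_1)$. As $x$ moves clockwise, $x_1$ decreases, so these squares increase.
\item If $x$ is on the left, top or right side, assign $T_1Q$ with $x\in Q$. These squares follow the previous ones and also increase clockwise.
\item To $v_N$ assign $T_1Q$, with $v_N\in Q\subset[7/8,1]\times[0,1/8]$. The latter is the last level-$3$ square and contains no other $v_i$. So $T_1Q$ follows the squares of all other $v_i$.
\end{itemize}
For large $m$ the assigned squares are distinct and have diameter less than $r$. Take a disc in the interior of each.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
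For $p=1$, take the least $k\ge1$ for which $b=t_0/4=2^{-k-5}$ is at most $\delta$. For $p>1$, fix $k=k(p)$ and then $b\le\delta$ as in Lemma \ref{lem:stable}. Define
\[
\kappa=\frac1{2N-1},\qquad\eta=6^{-p}\kappa,\qquad\Delta=\frac12\Big(\kappa\sum_{i=1}^N|u_i-v_i|^p\Big)^{1/p},\qquad\bar\eps=\frac\Delta3 .
\]
Apply Lemma \ref{lem:order} with $r<\min\{b/8,\Delta/24\}$. The map $T_1$ halves distances. For $r$ small enough, the strict inequalities of Lemma \ref{lem:stable} therefore hold for all points of the corresponding discs.

Let $\alpha_i$ and $\beta_i$ be distributions with smooth densities supported in $U_i$ and $V_i$. Let $f=1$ on the discs $U_i$ with $u_i$ on the right side, $f=-1$ on those with $u_i$ on the left side, and $f=0$ elsewhere. Set
\[
\mu_\star=\kappa\alpha_1+2\kappa\sum_{i>1}\alpha_i,\qquad\mu_0=2\kappa\sum_{i<N}\beta_i+\kappa\beta_N,\qquad\mu_1=(1+\eta f)\mu_\star .
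\]
Each long side contains $N/4$ of the $u_i$. The sets $\{f=1\}$ and $\{f=-1\}$ thus have the same $\mu_\star$-mass $M=\kappa N/2\in[1/4,1/3]$, and $\mu_1$ is a probability distribution.

\emph{Wasserstein distances.} Coupling $\alpha_{i+1}$ with $\beta_i$, and $\alpha_1$ with $\beta_N$, gives $\was_p(\mu_\star,\mu_0)\le b/2+2r\le\delta$. Comparing the means of the first coordinate gives
\[
\was_p(\mu_\star,\mu_1)\ge\eta M(1/2-2r)\ge\eta/10 .
\]
For $p=1$, $\eta=1/(6(16k+55))$ has order $1/\log(1/\delta)$. For $p>1$, $\eta$ depends only on $p$. In both cases $\eta/10>\delta$ for small $\delta$, which proves the first assertion.

Let $F_i$ be the fraction of observations in $U_1\cup\dots\cup U_i$. From now on we work on the almost sure event that $F_i\to(2i-1)\kappa$ for all $i$, and we take $n$ large.

\emph{Simulations from $\mu_0$.} Let $G_i$ be the fraction of synthetic points in $V_1\cup\dots\cup V_i$. By Hoeffding's inequality, $|G_i-2i\kappa|\le\kappa/4$ for all $i<N$, except with probability at most $2Ne^{-n\kappa^2/8}$. On this event,
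\[
0<F_1<G_1<F_2<\dots<G_{N-1}<F_N=1,
\]
with all gaps at least $\kappa/2$. Matching by rank then creates only pairs of the types $(U_i,V_i)$ and $(U_{i+1},V_i)$, each with frequency at least $\kappa/2$.

The algorithm preserves these frequencies. Indeed, exchanging partners between two pairs that share a disc leaves the number of pairs of each type unchanged. By Lemma \ref{lem:stable}, any other exchange increases the cost and is not performed. Minkowski's inequality now gives $\swp_p\ge2^{-1/p}\Delta-2r>\bar\eps$. Hence
\begin{equation}\label{eq:L0}
L_0(\bar\eps)\le2Ne^{-n\kappa^2/8}.
\end{equation}
Moreover, every $U_i$ is at distance at least $b/2-2r>2r$ from every $V_j$, so $L_0(2r)=0$.

\emph{Simulations from $\mu_1$.} Let $G_i'$ be the fraction of synthetic points in $U_1\cup\dots\cup U_i$. Its mean is within $\eta M\le\eta/3$ of $(2i-1)\kappa$. With probability tending to one, $|F_i-G'_i|\le\eta$ for all $i$. Since $F_{i+1}-F_i>\eta$, matching by rank then pairs only equal or consecutive discs, and a fraction at most $\eta$ of the pairs joins $U_i$ and $U_{i+1}$. Also $|u_{i+1}-u_i|\le|u_i-v_i|+b\le\frac32|u_i-v_i|$. Therefore
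\[
\swp_p\le\hil_p\le\tfrac32(\eta/\kappa)^{1/p}\Delta+2r=\Delta/4+2r<\bar\eps ,
\]
and $L_1(\bar\eps)\to1$.

To handle small thresholds, note that $\swp_p\le\hil_p\le2r$ whenever both samples have the same count in every disc. By the method of types \citep[Theorem 11.1.4]{cover}, this has probability at least $(n+1)^{-N}e^{-nK_n}$, where $K_n$ is the Kullback--Leibler divergence of the observed disc frequencies from $(\mu_1(U_i))_{i\le N}$. Since $K_n\to-M\log(1-\eta^2)\le\eta^2\le\kappa^2/36$, we have
\begin{equation}\label{eq:L1}
L_1(2r)\ge e^{-n\kappa^2/30}.
\end{equation}

\emph{Conclusion.} The functions $L_0$ and $L_1$ are nondecreasing. For $\eps\le2r$, we have $L_0(\eps)=0$. For $2r\le\eps\le\bar\eps$, \eqref{eq:L0} and \eqref{eq:L1} show that $L_0(\eps)/L_1(\eps)\to0$ uniformly. For $\eps\ge\bar\eps$, this ratio is at most $1/L_1(\bar\eps)$, which tends to one. Together with $L_0(\bar\eps)\to0$ and $L_1(\bar\eps)\to1$, this proves the second assertion.

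Finally, for $p=1$ the four short sides alone give $\Delta\ge2a\kappa$. With probability tending to one, samples from $\mu_\star$ and $\mu_0$ thus satisfy $\was_1\le2\delta$ and $\swp_1\ge2a\kappa/3\ge c/\log(1/\delta)$, as stated in Section \ref{sec:lower}.
\end{proof}

\subsection{Concave ground distances}

Squaring shows that, for $A,B>0$ and $G\ge0$,
\begin{equation}\label{eq:harm}
A+B\le G+\sqrt{A^2+G^2+B^2}\quad\Longleftrightarrow\quad G\ge\frac{AB}{A+B}.
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:concave}, part 1]
Replacing $\rho_0$ by the metric $\rho_0^{2q}$ or $\rho_0^{4q}$, we may assume that $q=1/2$ or $q=1/4$. Relabel so that $\sigma$ is the identity. Put $\ell_i=\rho_0(y_i,z_i)$ and $r_i=\rho_0(z_i,y_{\tau(i)})$, where $\tau$ minimizes $\sum r_i^q$. It suffices to compare $\sum\ell_i^q$ with $\sum r_i^q$ on each cycle of $\tau$ that contains a positive $\ell_i$.

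Let $i$ maximize $\ell_i$ on such a cycle. Lay out consecutive segments of lengths $\ell_i,r_i,\ell_{\tau(i)},r_{\tau(i)},\dots$ on a line, going once around the cycle and ending with a second copy of $\ell_i$. Call the segments of lengths $\ell_j>0$ \emph{edges}. If two edges of lengths $\ell,\ell'$ are separated by an interval of length $g$, then \eqref{eq:swap} and the triangle inequality give
\begin{equation}\label{eq:line}
\ell^q+\ell'^q\le g^q+(\ell+g+\ell')^q .
\end{equation}
This includes the two copies of $\ell_i$, for which the triangle inequality gives $g\ge\ell_i$.

A \emph{block} is an interval between two edges, its flanks, such that every edge inside it is at most as long as the shorter flank. Removing a longest inner edge splits a block into two blocks. The interval between the two copies of $\ell_i$ is a block, which we call the root. For a block of length $g$ we will define a value $V\le g^q$ such that, whenever removing a longest inner edge of length $\ell$ leaves blocks of values $V_1$ and $V_2$,
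\begin{equation}\label{eq:split}
V_1+V_2\ge V+c\,\ell^q .
\end{equation}
A block without edges has $V\le g^q\le\sum r_j^q$, the sum being over the block. By induction, every block then satisfies $\sum r_j^q\ge V+c\sum\ell_j^q$. If the root has $V\ge c\,\ell_i^q$, the result follows with constant $1/c$.

\emph{The case $q=1/4$.} Take $V=g^q$ and $c=1/3$, so that the condition on the root holds. The function $x\mapsto(x+\ell+g)^q-x^q$ is decreasing. Hence, for $\ell'\ge\ell$, \eqref{eq:line} implies $2\ell^q\le g^q+(2\ell+g)^q$. As $(1/3)^q+(7/3)^q<2$, both new blocks have lengths $g_1,g_2\ge\ell/3$. The expression $g_1^q+g_2^q-(g_1+\ell+g_2)^q$ increases in $g_1$ and $g_2$. It is therefore at least $(2(1/3)^q-(5/3)^q)\ell^q>0.38\,\ell^q$, which gives \eqref{eq:split}.

\emph{The case $q=1/2$.} Take $c=1/100$. For a block of length $G^2$ with flanks of lengths $A^2$ and $B^2$, put $h=AB/(A+B)$ and
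\[
V=G-\min\{A,B\}\,J(G/h),\qquad J(t)=\min\Big\{\frac14,\frac{t-1}6\Big\}.
\]
By \eqref{eq:harm} and \eqref{eq:line}, $G\ge h$, so $V\le G$. The root has $G\ge A=B$, so its value is at least $3A/4$.

To prove \eqref{eq:split}, scale so that $\ell=1$, and hence $A,B\ge1$. Let the new blocks have lengths $G_1^2$ and $G_2^2$. Put $x_1=A/(A+1)$ and $x_2=B/(B+1)$, which lie in $[1/2,1]$. Then
\[
G_j\ge x_j,\qquad V_j=G_j-J(G_j/x_j),\qquad G^2=1+G_1^2+G_2^2 .
\]
Let $\phi(s,t)=s+t-\sqrt{1+s^2+t^2}$. We claim that
\begin{equation}\label{eq:phi}
\phi(s,t)-\phi(x,t)\ge J(s/x)\qquad\text{for }x\in[1/2,1],\ s\ge x,\ t\ge1/2 .
\end{equation}
The left side increases in $t$. As a function of $s$, it is increasing and concave and vanishes at $s=x$. So it suffices to take $t=1/2$ and $s=5x/2$, where $J$ reaches $1/4$. There the claim reads $\sqrt{5/4+25x^2/4}\le\sqrt{5/4+x^2}+3x/2-1/4$, or after squaring,
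\[
3x^2+\tfrac34x-\tfrac1{16}\le(3x-\tfrac12)\sqrt{5/4+x^2}.
\]
By the Cauchy--Schwarz inequality, $\sqrt{5/4+x^2}\ge(5+4x)/6$. It is thus enough that $x^2-\frac{17}{12}x+\frac{17}{48}\le0$. This convex function is negative at $x=1/2$ and at $x=1$, which proves \eqref{eq:phi}.

Apply \eqref{eq:phi} in each variable. Then use $\min\{A,B\}\ge1$, $J(G/h)\ge0$ and $G\ge G_0:=\sqrt{1+x_1^2+x_2^2}$ to obtain
\[
V_1+V_2-V\ge\phi(x_1,x_2)+J(G_0/h).
\]
If $J(G_0/h)=1/4$, the right side is at least $\phi(1/2,1/2)+1/4>0.02$. Otherwise, put $S=x_1+x_2$ and $P=x_1x_2$. Since $1/h=S/P-2$, the right side equals
\[
S-\frac16-\sqrt{1+S^2-2P}\,\Big(\frac43-\frac S{6P}\Big).
\]
Its derivative in $P$ is $-[S(1+S^2-P)-8P^2]/(6P^2G_0)$. For $P\le S^2/4$ and $S\le2$, the bracket is at least $S+3S^3/4-S^4/2\ge0$. For fixed $S$, the minimum is therefore attained at $x_1=x_2=x$. It remains to show that
\[
2x-\frac16-\sqrt{1+2x^2}\;\frac{4x-1}{3x}\ge\frac1{100}\qquad\text{for }x\in[1/2,1].
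\]
This is equivalent to $(6x^2-0.53x)^2-(1+2x^2)(4x-1)^2\ge0$. With $x=1/2+u$, this polynomial is exactly
\[
4u^4+17.64u^3+(2.7409u^2-0.4891u+0.025225).
\]
The quadratic in parentheses has negative discriminant, so the sum is positive for $u\ge0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:concave}, part 2]
We choose disjoint segments, again called edges, on the boundary of the unit square. Going clockwise, each edge starts at a point $y_i$ and ends at its partner $z_i$. The intervals between consecutive edges define a second assignment.

The initial edges are the two vertical sides and the middle third of each horizontal side. Every remaining interval has a \emph{parent} edge adjacent to it, initially the neighboring middle third. An interval $I$ has type 1 if its parent has length $|I|$, and type 2 if its parent has length in $(|I|,8|I|/3]$.

In each round, cut every interval into three parts, starting from the end away from its parent. Use the proportions $8:8:3$ for type 1 and $15:15:8$ for type 2. The middle part becomes an edge and is the parent of the other two parts. These have types 1 and 2, in that order.

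We check swap-optimality after any number of rounds. Consider an edge $e$ of length $\ell$ created in $I$. Let its parent be the parent of $I$, with length $\ell'$ and at distance $g$ from $e$. Up to scaling, either $(g,\ell,\ell')=(3,8,19)$, or $(g,\ell)=(8,15)$ and $\ell'\le304/3$. In both cases $g^{-1/2}\le\ell^{-1/2}+\ell'^{-1/2}$, so \eqref{eq:line} holds for $q=1/2$ by \eqref{eq:harm}. The pair $(\sqrt{\ell+g+\ell'},\sqrt g)$ then has maximum and sum at least those of $(\sqrt{\ell'},\sqrt\ell)$. Since $x\mapsto x^{2q}$ is convex and increasing, \eqref{eq:line} holds for all $q\ge1/2$. For two edges on the same side, \eqref{eq:line} is exactly \eqref{eq:swap}.

The edge $e$ is separated from the end of $I$ away from its parent by a distance $\ell$, and its parent has length at least $\ell$. So $e$ is at distance at least $\ell$ from both ends of its side, and from every other edge created no later than $e$, apart from its parent. Hence \eqref{eq:line} holds for all pairs on the same side. The initial middle thirds are also at least their own length away from the corners. Exchanging a horizontal edge of length $\ell$ with a vertical side therefore gives lengths at least $\ell$ and at least $1$. Exchanging edges on opposite sides gives two lengths at least $1$. The assignment is thus swap-optimal, and $nC_1(\sigma)\ge2$.

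The sums of $|I|^q$ over the intervals of each type evolve linearly from round to round. For $q\ge0.55$, the matrix of this recursion satisfies, entrywise,
\[
\begin{pmatrix}(8/19)^q&(3/19)^q\\(15/38)^q&(8/38)^q\end{pmatrix}\le\begin{pmatrix}0.6215&0.3624\\0.5998&0.4245\end{pmatrix}.
\]
The matrix on the right has spectral radius less than one, because its diagonal entries are less than one and $(1-0.6215)(1-0.4245)>0.3624\times0.5998$. Hence $n\was_1\le\sum_I|I|^q$ tends to zero as the number of rounds grows.
\end{proof}

\subsection{Samples from a common distribution}

\begin{proof}[Proof of Proposition \ref{prop:grid}]
Let $K$ be the largest power of $2^{d_y}$ not exceeding $\sqrt n/4$. Take the uniform distribution on the centers of the $K$ dyadic cubes of side $K^{-1/d_y}$. Let $F_k$ and $G_k$ be the fractions of the two samples that lie among the first $k$ centers in the Hilbert order.

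By the Dvoretzky--Kiefer--Wolfowitz inequality, all $F_k$ and $G_k$ are within $1/(2K)$ of $k/K$, except with probability at most $4e^{-8}$. On this event, matching by rank pairs only equal or consecutive centers, and
\[
\hil_p^p=K^{-p/d_y}\sum_{k=1}^K|F_k-G_k| .
\]

Rescale the centers to lie in $\mathbb Z^{d_y}$. Each pair then costs $0$ or $1$, and every other possible cost is at least $2^{p/2}\ge2$. An improving exchange would thus also produce pairs of cost $0$ or $1$. An exchange preserves the parity of the total $\ell_1$ length of the two pairs, so it would have to reduce their total cost from $2$ to $0$. The two pairs would then join the same two centers in opposite directions, which matching by rank never does. No swap occurs, and $\swp_p=\hil_p$.

By Donsker's theorem, $(\sqrt n/K)\sum_k|F_k-G_k|$ converges in distribution to $\sqrt2\int_0^1|B_t|\,dt$, where $B$ is a Brownian bridge. This limit is almost surely positive, and $K\ge2^{-d_y-2}\sqrt n$. For large $n$, the sum therefore exceeds a positive constant with probability at least $3/4$. Since $K^{-1/d_y}\ge n^{-1/(2d_y)}$, the result follows.
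\end{proof}

\end{document}
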